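# Instance-optimal ensemble quantile classifiers for independent inputs with piecewise monotone likelihood ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile-based classifiers and their ensembles are intended for high-dimensional data with skewed, heavy-tailed or irrelevant inputs. Their existing theory does not say how close they can come to the best error rate that the sample size allows. This question is answered for two equally likely classes with $p\le n^A$ independent continuous inputs, where $A$ is fixed and each likelihood ratio has at most $\kappa\le n^{1/50}$ monotone pieces. The benchmark is an oracle with $n$ observations per class that knows the distribution up to the order of the variables and an increasing transformation of each.

It is proven that, for large $n$, one ensemble of quantile classifiers comes within any fixed $\epsilon$ of the oracle's error rate on every such distribution. It uses $n+o(n)+O(\kappa\min\{s\log n,n\})$ observations per class, where $s$ bounds the number of variables whose squared Hellinger separation exceeds a small multiple of $(\log n)/n$. For fixed $\kappa$ this is always $O(n)$, and it is $(1+o(1))n$ when $s=o(n/\log n)$. For $p\ge n$ it is also shown that no classifier can manage with a sample size of smaller order. The ensemble is fitted by exhaustive search, and computational efficiency is not claimed.

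## 1 Introduction

An input $\boldsymbol x=(x_1,\dots,x_p)$ is to be assigned to one of two equally likely classes $y=\pm1$. Let $q_{y,j}(\theta)$ be the $\theta$-quantile of $x_j$ in class $y$, and let $\rho_\theta(u)=u(\theta-\mathbf 1_{\{u<0\}})$. The ensemble quantile classifier (EQC) of Lai and McLeod (2020) predicts the sign of
$$
\beta_0+\sum_{j=1}^p\beta_j\bigl\{\rho_{\theta_j}(x_j-q_{-,j}(\theta_j))-\rho_{\theta_j}(x_j-q_{+,j}(\theta_j))\bigr\},
$$
with weights fitted by a metalearner. Unit weights and a zero intercept give the quantile classifier of Hennig and Viroli (2016), which contains the median classifier of Hall et al. (2009). Each summand is a ramp between two class quantiles. After rescaling, it becomes a step when those quantiles merge. The version studied here uses steps at several sample quantiles of each variable,
$$
d(\boldsymbol x)=\beta_0+\sum_{j=1}^p\sum_\theta\beta_{j,\theta}\mathbf 1_{\{x_j>\hat q_j(\theta)\}}. \tag{1}
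$$

EQC was introduced to cope with variables of unequal importance and with the accumulation of noise described by Fan and Fan (2008). Lai and McLeod (2020) supported these aims by experiments. Their theory gives consistency of the fitted loss for fixed $p$, and Bayes optimality for asymmetric Laplace inputs. Hall et al. (2009) and Hennig and Viroli (2016) gave sufficient conditions for a vanishing error rate as $p$ grows. Berrettini et al. (2024) fitted variable-wise levels and weights, and left the high-dimensional theory for further work.

When noise accumulates, the Bayes error is out of reach and another benchmark is needed. Ingster et al. (2009) and Hall and Pham (2010) used the worst case over a set of location shifts. Compound decision theory uses a more demanding benchmark, which knows all the parameters except their order (Robbins, 1951; Hannan and Robbins, 1955). Empirical Bayes classifiers for normal inputs were developed by Greenshtein and Park (2009) and Dicker and Zhao (2016). For discrete sequences, Acharya et al. (2012) asked how many more observations a single rule needs to match a symmetric rule tailored to each instance.

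The same comparison is made here with nonparametric marginals, whose shapes may differ from one variable to the next. The pooled ensemble quantile classifier (PEQC) is defined in Section 2. In Theorem 1 of Section 3 it is shown to match the tailored oracle on every distribution with independent continuous inputs and piecewise monotone likelihood ratios, in polynomial dimension. Weak and irrelevant variables cost only $o(n)$ additional observations in total. Theorem 2 shows that the order of the sample size is optimal. Examples are given in Section 4 and the proofs are in the Appendix.

## 2 Pooled ensemble quantile classifier

### 2.1 Signal functions and words

Let $F_{y,j}$ be the continuous distribution function of $x_j$ in class $y$. Then $U_j=\{F_{+,j}(x_j)+F_{-,j}(x_j)\}/2$ is uniform on $[0,1]$. Its density in class $y$ is $1+yh_j$, where $h_j(u)=\mathbb E(y\mid U_j=u)$ is called the *signal function*. The likelihood ratio is $(1+h_j)/(1-h_j)$. The *energy* $e_j=\int_0^1h_j^2$ is within constant factors of the squared Hellinger distance between the two marginals.

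When $k$ independent labelled observations are sorted by one variable, their labels spell a *word* $w\in\{\pm1\}^k$. For a bounded function $f$ and uniform order statistics $U_{(1)}<\dots<U_{(k)}$, put
$$
L_f(w)=\mathbb E\prod_{i=1}^k\{1+w_if(U_{(i)})\}=\sum_{r=0}^kL_{f,r}(w),\qquad R_f=\sum_{r\ge2}L_{f,r},
$$
where $L_{f,r}$ is the part of degree $r$. The word of variable $j$ has density $L_{h_j}$ relative to the uniform law. This is the rank likelihood formula of Hoeffding (1951).

### 2.2 Base learners

The construction has integer parameters $n,\kappa,s$, a dimension exponent $A\ge1$ and an accuracy $\epsilon$. It also uses constants $\delta,\zeta\in(0,1)$ and $C_1$, which are chosen in the proof. Set $E=2\log(4/\epsilon)$ and
$$
v=\lceil n^{0.99}+C_1\kappa\min\{s\log n,n\}\rceil,\qquad k=2n+\lceil n^{0.99}\rceil,\qquad s_0=\min\Bigl\{s,\frac{(E+1)n}{\delta\log n}\Bigr\}.
$$

The base learners are built from $n+v$ observations per class. A *mixture sample* is drawn by repeatedly tossing a fair coin and taking the next observation of the indicated class. Each mixture sample starts afresh from the same data with new coins. It is called *separate* if the coins are tossed independently for each variable.

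**Individual steps.** Draw a separate mixture sample of size $v$. Let $d_0=\lceil\zeta^{-2}\log n\rceil$ and $d_{i+1}=d_i+\lceil\zeta d_i\rceil$. Given at most $\kappa+1$ *anchors* $a\in\{0,\dots,v\}$ for variable $j$, its steps are placed at the order statistics of ranks $a\pm d_i$ that lie in $\{1,\dots,v\}$.

**Voting scores.** Draw a separate mixture sample of size $M+\lfloor n/2\rfloor$, where $M\le n/2$. The first $M$ points divide each axis into $M+1$ gaps, of which $D$ are used. If $x_j$ falls in a used gap, its vote is the sum of the labels of the remaining points in that gap. Otherwise its vote is zero. The score for a set $\mathcal W$ of variables is the sum of their votes. Three designs are used:

1. $M=\lfloor n/2\rfloor$, with all gaps;
2. $M=\lfloor k^{3/4}\rfloor$, with all gaps;
3. $M=\lfloor n/2\rfloor$, with the outermost $\lceil3k^{3/4}\rceil$ gaps at each end.

**Dictionary scores.** Consider the functions
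$$
\tilde L=1+L_{g,1}+\sum_\alpha\lambda_\alpha R_{g_\alpha}, \tag{2}
$$
where $g$ is a polynomial of degree at most $k^{0.6}$ and the $g_\alpha$ are step functions with at most $k^{0.96}$ steps in total. All Legendre coefficients, weights, heights and break points are multiples of $k^{-20A}$ with absolute value at most $k^{20A}$. Let $\mathcal Q$ be the set of laws on words with density proportional to $\max\{\tilde L,k^{-A}\}$. For large $n$, $\log|\mathcal Q|\le k^{0.97}$.

Draw a word from a law $Q$ and reveal its letters in random order. Let $Q_m(i\mid w,y)$ be the probability that the next letter is inserted in position $i$, given that it equals $y$ and that the $m$ letters already revealed spell $w$.

Now draw one mixture sample of $k$ whole observations, called the *reference sample*. Let $w_j$ be the word of its first $m$ observations in variable $j$, and let $i_j$ be the position of $x_j$ among them. For $Q\in\mathcal Q$ and $m<k$, the dictionary score is
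$$
\sum_{j\in\mathcal W}\log\frac{Q_m(i_j\mid w_j,+1)}{Q_m(i_j\mid w_j,-1)}.
$$
It is set to zero if the reference sample exhausts a class, which happens with probability $o(1)$.

### 2.3 Metalearner

Every base learner is a sum of step functions of single variables, with jumps at sample quantiles. The output of Algorithm 1 therefore has the form (1).

> **Algorithm 1: Train PEQC**
>
> **Data:** $n+2v$ observations per class.
>
> 1. Set aside $v$ observations per class for validation, and build the base learners from the rest.
> 2. Consider every set $\mathcal S$ of at most $s_0$ variables, every choice of anchors for them, and every voting or dictionary score for the complement $\mathcal W$ of $\mathcal S$.
> 3. For each choice, form all linear combinations of a constant, the individual steps of the variables in $\mathcal S$, and the chosen score.
>
> **Output:** a combination whose sign makes the fewest validation errors.

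## 3 Asymptotic optimality

**Assumption 1.** The two classes are equally likely. Within each class the variables are independent and have continuous distribution functions.

**Assumption 2.** For each $j$, the interval $[0,1]$ is a union of at most $\kappa$ intervals on each of which $h_j$ is monotone.

Variable $j$ is called *strong* if $e_j>\delta(\log n)/n$, and *weak* otherwise. Let $\mathcal P(\kappa,s)$ contain the distributions that satisfy both assumptions and have at most $s$ strong variables. Taking $s=p$ removes the last restriction.

The error rate $\operatorname{Err}(T,P)$ of a classifier $T$ is averaged over the training data, the test input and any randomization. A classifier is *invariant* if it is symmetric in the variables and uses only the training labels and the ordering, within each variable, of the training and test inputs. The oracle error is
$$
\operatorname{Err}^*_n(P)=\inf\{\operatorname{Err}(T,P): T\text{ is invariant and uses }n\text{ observations per class}\}.
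$$
The rule in this infimum may be designed for the given $P$.

**Theorem 1.** For every $A\ge1$ there is $\delta>0$ such that, for every $\epsilon\in(0,1/4)$, the following holds with suitable $\zeta,C_1,n_0$ depending only on $A$ and $\epsilon$. If $n\ge n_0$, $p\le n^A$, $1\le\kappa\le n^{1/50}$ and $s\ge0$, then PEQC, trained on
$$
n+2\lceil n^{0.99}+C_1\kappa\min\{s\log n,n\}\rceil
$$
observations per class, satisfies
$$
\operatorname{Err}(\mathrm{PEQC},P)\le\operatorname{Err}^*_n(P)+\epsilon\qquad\text{for every }P\in\mathcal P(\kappa,s).
$$

The error rate itself is matched, whatever its value between $0$ and $1/2$. No smoothness, moment, sparsity or minimum signal condition is needed. The next theorem shows that the sample size has the right order in $n$, $\kappa$ and $s$ together.

**Theorem 2.** Let $A,\delta,\epsilon$ be as in Theorem 1. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $n\le p\le n^A$, $1\le\kappa\le n^{1/50}$ and $s\ge0$. For every classifier $T$ that uses at most $c\,(n+\kappa\min\{s\log n,n\})$ observations per class, some $P\in\mathcal P(\kappa,s)$ has
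$$
\operatorname{Err}^*_n(P)\le\epsilon\qquad\text{and}\qquad\operatorname{Err}(T,P)\ge\tfrac12-\epsilon .
$$

The benchmark also covers classifiers that are not invariant. Write $P'\sim P$ if $P'$ satisfies Assumption 1 and its signal functions are a permutation of those of $P$.

**Proposition 3.** Under Assumption 1, $\operatorname{Err}^*_n(P)=\inf_T\sup_{P'\sim P}\operatorname{Err}(T,P')$, where $T$ ranges over all classifiers with $n$ observations per class.

Thus PEQC comes within $\epsilon$ of the $n$-sample minimax error on all subsets of $\mathcal P(\kappa,s)$ closed under $\sim$, simultaneously.

The main step towards Theorem 1 is the dichotomy in Lemma 6. Either a voting score already classifies well, or all that the oracle can use about the weak variables has a description of length $O(n^{0.97})$. A validation set of size $o(n)$ can then select that description, even if $p$ is a large power of $n$.

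## 4 Skewed, heavy-tailed and irrelevant inputs

Assumption 2 holds with $\kappa=1$ for an irrelevant variable and for a location shift of any log-concave density. The latter include the normal and asymmetric Laplace densities, and those of $\log|W|$ and $|W|^{1/2}$ for standard normal $W$.

For a shifted $t$ density, the derivative of the log likelihood ratio has a quadratic numerator, so $\kappa\le3$. For $W^2$ shifted by $a>0$, the ratio vanishes on $(0,a)$ and decreases on $(a,\infty)$, so $\kappa\le2$. The log-normal score $\psi(x)=-(1+\log x)/x$ first decreases and then increases. Hence $\psi(x-a)-\psi(x)$ changes sign at most once, and again $\kappa\le2$.

All the distributional families in the independent simulation scenarios of Lai and McLeod (2020) are therefore covered by $\kappa=3$, in any combination and with arbitrary shifts.

## 5 Discussion and conclusion

Under Assumptions 1 and 2, with fixed $\kappa$ and polynomial dimension, a quantile ensemble loses at most a constant factor in sample size to the best invariant rule for each distribution. The factor tends to one if there are $o(n/\log n)$ strong variables. The construction also indicates how variable-wise weights should be fitted: strong variables receive their own weights, while the weights of the weak variables all come from one rule shared across variables.

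The exponents $0.99$ and $1/50$ have not been optimized, and the constants are large. Algorithm 1 is not a practical implementation. Efficient fitting, dependent or tied inputs, and more than two classes are not treated.

# Appendix

Absolute constants are denoted by $C_0$, while $C$ and $c$ may depend on $A$ and $\epsilon$. Their values may change from line to line. The notation $\lesssim$ hides a factor $C(\log k)^{C_0}$. Throughout, $n$ is large, $o(1)$ is uniform in $P$, and $\delta$ is small in terms of $A$.

Norms of functions of a word refer to the uniform law. If $F_r$ is the part of $F$ of degree $r$, the inequality of Bonami (1970) states that
$$
\|F\|_4\le\|F\|_*:=\Bigl(\sum_r3^r\|F_r\|_2^2\Bigr)^{1/2}.
$$

## A Proof of the optimality of PEQC

**Proof of Theorem 1.** *The metalearner.* For a union of $J$ classes of VC dimension at most $V$, the expected uniform deviation of the validation error is at most $C_0\sqrt{(V+\log J)/v}$. This follows from the chaining bound for one class and the bounded differences inequality (Devroye and Lugosi, 2001). In Algorithm 1, since $v\le n^2$,
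$$
V+\log J\le C\zeta^{-1}\kappa s_0\log n+2k^{0.97}.
$$
Once $\zeta$ is fixed, a large $C_1$ makes the deviation at most $\epsilon/4$. It then suffices to exhibit a candidate, chosen with knowledge of $P$ but without the validation data, whose expected error is at most $\operatorname{Err}^*_n(P)+\epsilon/2$.

*The strong variables.* If their total energy is at most $E$, let $\mathcal S$ contain all of them. Otherwise let $\mathcal S$ be a subset with total energy in $(E,E+1]$. In both cases $|\mathcal S|\le s_0$.

Take the anchors and cell averages $\bar h_j$ from Lemma 4 below, and put $g_j=(1-\zeta)\bar h_j$. With probability $1-o(1)$,
$$
\eta:=\sum_{j\in\mathcal S}\int_0^1(h_j-g_j)^2\le C_0\zeta(E+1)+\frac{C_0\kappa s_0\log n}{\zeta^2v}.
$$
Considering $|g|\le1/2$ and $|g|>1/2$ separately gives
$$
\bigl(\sqrt{1+yh}-\sqrt{1+yg}\bigr)^2\le2(h-g)^2+2|g||h-g|.
$$
So the squared Hellinger distance between $\prod_{\mathcal S}(1+yh_j)$ and $\prod_{\mathcal S}(1+yg_j)$ is at most $2\eta+2\sqrt{\eta(E+1)}$. Choose $\zeta$ small, and then $C_1$ large, so that their total variation distance is at most $\epsilon/16$.

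The Bayes rule of an approximate model has excess error at most twice the average total variation distance between the true and approximate class laws. If $\sum_{\mathcal S}e_j>E$, the Bayes error based on $\mathcal S$ is at most
$$
\prod_{j\in\mathcal S}\int_0^1\sqrt{1-h_j^2}\le e^{-E/2}=\epsilon/4.
$$
The candidate $\sum_{\mathcal S}\log\{(1+g_j)/(1-g_j)\}$ then suffices.

*The weak variables.* Assume from now on that $\mathcal W=\mathcal S^c$ is exactly the set of weak variables. If it is empty, the candidate just used is within $\epsilon/2$ of the Bayes error. If a voting score with some intercept has error at most $\epsilon/2$, that candidate suffices.

In the remaining case let $\bar P$ be the word law with density $\bar L=|\mathcal W|^{-1}\sum_{\mathcal W}L_{h_j}$. Lemma 6 gives $Q\in\mathcal Q$ with
$$
|\mathcal W|\operatorname{KL}(\bar P\,\|\,Q)\le k^{0.98}. \tag{3}
$$

Treat the reference sample as drawn from an unlimited supply, which changes errors by $o(1)$. Shuffle the weak variables by a hidden uniform permutation. Let $\mathcal D_m$ record the labels of the first $m$ reference observations and their ordering in each shuffled weak variable. Let $\mathbb P$ be the law of $\mathcal D_k$. Let $\mathbb P'$ be its law when the identities of the weak variables are instead drawn independently and uniformly from $\mathcal W$.

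To compare these laws, condition on the labels and reveal the variables one at a time. By convexity, also conditioning on the identities already used can only increase each term of the chain rule. For a single variable, the assignment of observations to positions is uniform given the word. Therefore
$$
\operatorname{KL}(\mathbb P\,\|\,\mathbb P')\le\sum_{t=1}^{|\mathcal W|}\mathbb E\operatorname{KL}(\bar P^{(t)}\,\|\,\bar P),
$$
where $\bar P^{(t)}$ is the average word law of a random $t$-subset of $\mathcal W$. Bound each divergence by the $\chi^2$ divergence and use the variance of a mean sampled without replacement. By Lemma 5 and convexity,
$$
\operatorname{KL}(\mathbb P\,\|\,\mathbb P')\le(1+\log p)\max_{j\in\mathcal W}\|L_{h_j}\|_4^2\,\|1/\bar L\|_2\lesssim k^{C_0\delta}. \tag{4}
$$
Finer comparisons of this kind are given by Han and Niles-Weed (2024).

Next apply the chain rule to (3) and (4) one observation at a time. Let $\boldsymbol i=(i_j)$ be the insertion positions of observation $m+1$ and let $y$ be its label. Under $\mathbb P'$, the law of $\boldsymbol i$ given $(\mathcal D_m,y)$ is $\prod_j\bar P_m(\cdot\mid w_j,y)$. Under $\mathbb P$, each pair $(w_j,y)$ has the law induced by $\bar P$. Hence some $m$ with $2n+n^{0.99}/2\le m<k$ satisfies
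$$
\mathbb E\operatorname{KL}\Bigl(\mathbb P(\cdot\mid\mathcal D_m,y)\,\Big\|\,\prod_j\bar P_m(\cdot\mid w_j,y)\Bigr)+\sum_j\mathbb E\operatorname{KL}\bigl(\bar P_m(\cdot\mid w_j,y)\,\|\,Q_m(\cdot\mid w_j,y)\bigr)\le\frac{Ck^{0.98}}{n^{0.99}} .
$$
By Pinsker's inequality, the conditional law of $\boldsymbol i$ is within expected total variation $o(1)$ of $\prod_jQ_m(\cdot\mid w_j,y)$.

*Comparison with the oracle.* Regard observation $m+1$ as the test input. Let $B$ be the Bayes error for predicting $y$ from $\mathcal D_m$, $\boldsymbol i$ and the test values $(U_j)_{j\in\mathcal S}$.

With probability $1-o(1)$, the first $m$ observations contain $n$ from each class. Shuffling does not change the error of an invariant rule trained on them. The only further data that it uses are the strong coordinates of its training set, and these are independent of everything else given the training labels. Thus $B\le\operatorname{Err}^*_n(P)+o(1)$.

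The likelihood ratio rule of the model
$$
\prod_{j\in\mathcal S}\{1+yg_j(U_j)\}\prod_{j\in\mathcal W}Q_m(i_j\mid w_j,y)
$$
is unaffected by the shuffle and is a candidate in Algorithm 1. Its error is at most $B+\epsilon/8+o(1)$. ∎

**Lemma 4.** Let $\zeta$ be smaller than a suitable absolute constant and let $|\mathcal S|\le n$. With probability $1-o(1)$, every $j\in\mathcal S$ has anchors for which the averages $\bar h_j$ of $h_j$ over the cells between steps satisfy
$$
\int_0^1(h_j-\bar h_j)^2\le C_0\zeta e_j+\frac{C_0\kappa\log n}{\zeta^2v}.
$$

**Proof.** Put $U_{(0)}=0$ and $U_{(v+1)}=1$. By binomial tail bounds, with probability $1-o(1)$,
$$
\frac{b-a}{2v}\le U_{(b)}-U_{(a)}\le\frac{2(b-a)}v
$$
for all $j\in\mathcal S$ and all ranks with $b-a\ge\zeta^{-1}\log n$. For each end point of a monotone piece, take as an anchor the number of sample points below it.

The cells within $d_0$ ranks of an anchor have total length at most $C_0\kappa d_0/v$, which accounts for the second term. Every other cell $I$ lies in one monotone piece $(a,b)$. Its length is at most $9\zeta$ times its distance from either end of that piece.

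Let $f\ge0$ be nondecreasing on $(a,b)$, with average $\bar f_I$ over $I$. Then
$$
\int_I(f-\bar f_I)^2\le\int_I\bigl\{(\sup_If)^2-f^2\bigr\}\le\int_I\bigl\{f(u+9\zeta(b-u))^2-f(u)^2\bigr\}\,du.
$$
The last integrand is nonnegative on $(a,b)$, and its integral there is at most $\{(1-9\zeta)^{-1}-1\}\int_a^bf^2$. Apply this bound, or its mirror image, to the positive and negative parts of $h_j$ on each piece. ∎

**Lemma 5.** If $k\int_0^1f^2\le\mu^2$ and $k\int_0^1g^2\le\mu^2$, then
$$
\|L_{f,r}\|_2\le\frac{\mu^r}{\sqrt{r!}},\qquad\|L_f\|_*\le e^{3\mu^2/2},\qquad\|L_f-L_g\|_*^2\le C_0e^{C_0\mu^2}k\int_0^1(f-g)^2 .
$$
If also $|f|\le1$ and $\mu^2\le k/8$, then $\|1/L_f\|_2\le e^{12\mu^2}$.

**Proof.** The coefficient of $\prod_{i\in I}w_i$ is $\mathbb E\prod_{i\in I}f(U_{(i)})$. Jensen's inequality and summation over $|I|=r$ give $\|L_{f,r}\|_2^2\le\binom kr\|f^{\otimes r}\|_2^2$. The same argument applies to $f^{\otimes r}-g^{\otimes r}$, which is a sum of $r$ tensor products each containing one factor $f-g$. The first three bounds follow.

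The set $\{|f|>1/2\}$ has length at most $4\mu^2/k$, so all $k$ points avoid it with probability at least $e^{-8\mu^2}$. Let $\mathbb E'$ be expectation given this event. Then $\sum_i\mathbb E'f(U_{(i)})^2\le2\mu^2$. Jensen's inequality and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ give
$$
L_f(w)\ge\exp\Bigl\{-10\mu^2+\sum_iw_i\,\mathbb E'f(U_{(i)})\Bigr\}.
$$
The last bound follows from $\cosh z\le e^{z^2/2}$. ∎

## B A short description of the weak variables

In this section functions are transferred from $[0,1]$ to $[0,k]$ by rescaling the argument, and are extended by zero. Write $\|f\|^2=\int_0^kf^2$, so that a weak variable has $\|h_j\|^2\le3\delta\log k$. Define
$$
\mathcal E(h;\ell,I)=\ell^{-3}\int_I\int_0^\ell\Bigl(\int_x^{x+t}h\Bigr)^2dt\,dx
$$
and
$$
\mathcal E_1=\mathcal E(h;1,\mathbb R),\qquad\mathcal E_2=\mathcal E(h;k^{1/4},\mathbb R),\qquad\mathcal E_3=\mathcal E\bigl(h;1,\mathbb R\setminus[2k^{3/4},k-2k^{3/4}]\bigr).
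$$
Each $\sqrt{\mathcal E_i}$ is a seminorm bounded by $\|h\|$. Finally, put
$$
\Gamma(h)=\sqrt\kappa\,k^{0.001}\bigl\{k^{-1/16}\mathcal E_1+k^{1/16}(\mathcal E_2+\mathcal E_3)\bigr\}+k^{-A-1}.
$$

**Lemma 6.** Let $\mathcal W$ be a nonempty set of weak variables. Either one of the three voting scores, with some intercept, has error at most $\epsilon/2$, or some $Q\in\mathcal Q$ satisfies (3).

**Proof.** Suppose that the first alternative fails. Let bars denote averages over $\mathcal W$. Lemma 7 below gives
$$
\bar{\mathcal E}_1\lesssim k^{1/2}\sqrt{k/|\mathcal W|},\qquad\bar{\mathcal E}_2+\bar{\mathcal E}_3\lesssim k^{3/8}\sqrt{k/|\mathcal W|}.
$$
Let $h_j^\circ=h_j\mathbf 1_{\{|h_j|>k^{-A-3}\}}$. This truncation preserves Assumption 2 and the displayed bounds. By Lemma 5 it changes $R_{h_j}$ by at most $k^{-A}$ in $\|\cdot\|_*$. With $\Gamma_j=\Gamma(h_j^\circ)$ and $\kappa\le k^{0.02}$,
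$$
|\mathcal W|\,\bar\Gamma^2\lesssim\kappa\,k^{0.002+7/8+1}\le k^{1.897}. \tag{5}
$$

By Lemma 8, $R_{h_j^\circ}=\sum_{i\ge0}\Delta_{ij}$ with $\|\Delta_{ij}\|_*\le2^{-i}\Gamma_j$. Each $\Delta_{ij}$ is a signed sum of at most two terms $R_g$, where $g$ has at most $C\kappa2^i\log k$ steps.

Maurey's sampling argument (Pisier, 1981) is now applied at each level, as in entropy bounds for convex hulls (Carl et al., 1999). Put $T=k^{0.93}$. For $2^i\le T$, draw $\lfloor T2^{-i}\rfloor$ independent indices $j$ with probabilities proportional to $\Gamma_j$, and average the vectors $\bar\Gamma\Delta_{ij}/\Gamma_j$. This average is unbiased for $\bar\Delta_i$. Its mean squared error in the Hilbert norm $\|\cdot\|_*$ is at most $2^{1-i}\bar\Gamma^2/T$, so some outcome has squared error no larger. Fix such an outcome at each level.

The levels with $2^i>T$ have total norm at most $2\bar\Gamma/T$ and are dropped. The average of the $R_{h_j^\circ}$ is thus approximated within $C_0\bar\Gamma/\sqrt T$, using at most $C\kappa T\log^2k\le k^{0.96}$ steps. All weights are at most $k^{A+2}$.

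The linear part of $\bar L$ is $L_{\bar h,1}$. The quadratic form $f\mapsto\|L_{f,1}\|_2^2$ is that of the Bernstein–Durrmeyer operator of order $k-1$. Its eigenfunctions are the Legendre polynomials (Derriennic, 1981). The eigenvalue in degree $d$ is zero for $d\ge k$, and otherwise equals
$$
\prod_{l=1}^d\frac{k-l}{k+l}\le e^{-d^2/(2k)}.
$$
Truncating $\bar h$ at degree $k^{0.6}$ therefore costs less than $k^{-A}$. By Lemma 5, rounding all parameters to multiples of $k^{-20A}$ also costs less than $k^{-A}$. Together with (5), this gives a function of the form (2) with
$$
|\mathcal W|\,\|\tilde L-\bar L\|_4^2\le k^{0.97}.
$$

Put $L'=\max\{\tilde L,k^{-A}\}$, so that $|L'-\bar L|\le|\tilde L-\bar L|+k^{-A}$. Considering $b\ge a/2$ and $b<a/2$ separately shows that
$$
a\log(a/b)-a+b\le4(a-b)^2\{1+\log^+(a/b)\}/a .
$$
Let $Q$ have density proportional to $L'$. Using $\log\mathbb EL'\le\mathbb EL'-1$, $\log^+a\le a$ and the Cauchy–Schwarz inequality,
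$$
\operatorname{KL}(\bar P\,\|\,Q)\le\mathbb E\{\bar L\log(\bar L/L')-\bar L+L'\}\lesssim\|L'-\bar L\|_4^2\,(1+\|1/\bar L\|_2).
$$
Lemma 5 and convexity give $\|1/\bar L\|_2\le k^{36\delta}$, and (3) follows. ∎

**Lemma 7.** For a voting design with $M$ grid points and $D$ used gaps, let
$$
\mathcal B(h)=\frac Mk\,\mathbb E\sum_{I\text{ used}}\Bigl(\int_Ih\Bigr)^2 .
$$
With a suitable intercept, the voting score for $\mathcal W$ has error at most
$$
C_0\Bigl(1+\max_{j\in\mathcal W}\|h_j\|^2\Bigr)\frac{kD|\mathcal W|}{\{\sum_{\mathcal W}\mathcal B(h_j)\}^2}.
$$
Moreover, $\mathcal B\ge\mathcal E_i/C_0$ for design $i=1,2,3$.

**Proof.** Let $n'=\lfloor n/2\rfloor$ and $\gamma_I=\int_Ih_j$. Given the grid, the label sum in $I$ has mean $n'\gamma_I/k$. Its second moment is at most $|I|+\gamma_I^2\le|I|(1+\|h_j\|^2)$. A test input of class $y$ falls in $I$ with probability $(|I|+y\gamma_I)/k$.

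The two class means of the score therefore differ by $2n'(kM)^{-1}\sum_{\mathcal W}\mathcal B(h_j)$. The votes are independent given $y$, and $\mathbb E|I|^2\le2k^2/M^2$. So each class variance is at most $4(1+\max\|h_j\|^2)kD|\mathcal W|/M^2$. Chebyshev's inequality at the midpoint of the means gives the first claim.

Take $\ell=1$ for designs 1 and 3, and $\ell=k^{1/4}$ for design 2. For $t\le\ell$, gaps $(x,x+t)$ between two grid points have intensity
$$
M(M-1)k^{-2}(1-t/k)^{M-2}\ge\ell^{-2}/C_0.
$$
The length of each boundary gap has density at least $\ell^{-1}/C_0$ on $[0,\ell]$. This accounts for the windows in $\mathcal E$ that overhang $0$ or $k$. For design 3, a gap that starts outside $[2k^{3/4},k-2k^{3/4}]$ is used with conditional probability at least $1/2$, by Markov's inequality. The second claim follows. ∎

**Lemma 8.** Let $h=h_j^\circ$ for a weak variable $j$. There are step functions $g_i$, $i\ge0$, with at most $C\kappa2^i\log k$ steps, such that $|g_i-h|\le2^{-i}|h|$ and
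$$
\|R_{g_0}\|_*\le\Gamma(h),\qquad\|R_{g_i}-R_{g_{i-1}}\|_*\le2^{-i}\Gamma(h)\quad(i\ge1).
$$

**Proof.** Divide $[0,k]$ into at most $C\kappa2^i\log k$ intervals, called cells. On each cell, either $h=0$, or $h$ has constant sign and $\sup|h|\le(1+2^{-i})\inf|h|$. Let $g_i$ be the cell average of $h$. Let $f$ denote either $g_0$ or any of the functions
$$
g_{i-1}+z(g_i-g_{i-1}),\qquad i\ge1,\quad|z|\le2^i.
$$
Then $|f|\le5|h|$. It will be shown that, uniformly in such $f$ and in $r\ge2$,
$$
\|L_{f,r}\|_2\le o(1)\,4^{-r}\,\Gamma(h). \tag{6}
$$

This implies the lemma. Indeed, $L_{f,r}$ is a polynomial of degree at most $r$ in $z$. By A. A. Markov's inequality, its derivative on $[-2^i,2^i]$ is bounded by $r^22^{-i}$ times its maximum there. It remains to sum over $r$, using $\sum_rr^23^{r/2}4^{-r}<\infty$.

Put $\Lambda=\lceil\log^2k\rceil$. For $r>\Lambda$, (6) follows from the first bound of Lemma 5. Assume that $2\le r\le\Lambda$.

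*Step 1: local energies.* For $t=0,\dots,k-1$, let
$$
b_t(f,\lambda)^2=\iint_{[t-\lambda,t+\lambda]^2}\Bigl(\int_x^{x'}f\Bigr)^2dx\,dx',\qquad b_t=b_t(h,2\Lambda).
$$
The first claim is that
$$
b_t(f,\Lambda)\lesssim b_t. \tag{7}
$$

For $x$ in a cell $I$ of $g_i$, put $\sigma(x)=a_I\min\{|I|,1\}$, where $a_I=\inf_I|h|$. Put $\sigma=0$ outside $[0,k]$. Complete cells contribute nothing to an integral of $g_i-h$. So, for $|x-x'|\le2\Lambda$,
$$
\Bigl|\int_x^{x'}(g_i-h)\Bigr|\le4\Lambda2^{-i}\{\sigma(x)+\sigma(x')\}.
$$
Split $I$ into pieces $I'$ with lengths between $\frac12\min\{|I|,1\}$ and $\min\{|I|,1\}$. The primitive of $h$ is monotone on $I'$, with slope at least $a_I$ in absolute value. Hence, for every $x'$,
$$
\int_{I'}\Bigl(\int_x^{x'}h\Bigr)^2dx\ge\frac{a_I^2|I'|^3}{12}\ge\frac1{48}\int_{I'}\sigma^2 .
$$
Sum over the pieces that meet $[t-\Lambda,t+\Lambda]$ and integrate in $x'$. This gives $\int_{t-\Lambda}^{t+\Lambda}\sigma^2\lesssim b_t^2$. Therefore $b_t(g_i-h,\Lambda)\lesssim2^{-i}b_t$, and (7) follows by the triangle inequality.

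*Step 2: use of monotonicity.* Divide $[0,k]$ into at most $2\kappa$ intervals on which $h$ is monotone and does not change sign. Let $\ell=k^{1/4}$. Let $\mathcal T$ contain the integers in $[k^{3/4},k-k^{3/4}]$ that lie within $3\ell$ of an end point of these intervals. Then $|\mathcal T|\le C_0\kappa\ell$, and
$$
\sum_tb_t^2\lesssim\mathcal E_1,\qquad\sum_{t\notin\mathcal T}b_t^2\lesssim\mathcal E_2+\mathcal E_3. \tag{8}
$$

The first bound follows by splitting each window of length at most $4\Lambda$ into $4\Lambda$ equal parts. The same argument bounds the terms with $t\notin[k^{3/4},k-k^{3/4}]$ in terms of $\mathcal E_3$.

For any other $t\notin\mathcal T$, $h$ has one sign and $|h|$ is monotone on $[t-3\ell,t+3\ell]$. If $|h|$ is nondecreasing there, then
$$
b_t^2\lesssim h(t+2\Lambda)^2\le3\,\mathcal E(h;\ell,[t+\ell,t+\ell+1]).
$$
If it is nonincreasing, use $h(t-2\Lambda)$ and $[t-2\ell-1,t-2\ell]$ instead. Summing over $t$ proves (8).

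*Step 3: a formula in terms of gaps.* Let $V_1<\dots<V_{k-r}$ be uniform order statistics on $[0,k]$, with $V_0=0$ and $V_{k-r+1}=k$. Put $\gamma_i=\int_{V_i}^{V_{i+1}}f$.

A set $I$ of $r$ positions in a word is specified by the numbers $a=(a_0,\dots,a_{k-r})$ of its elements lying between successive remaining positions. Janson and Szpankowski (2020) index subsequence counts by gaps in a similar way. Integrating first over the points in $I$ gives
$$
\mathbb E\prod_{i\in I}f(U_{(i)})=\frac{k!}{(k-r)!\,k^r}\,\mathbb E\,\frac{\gamma^a}{a!},\qquad\text{where }\frac{\gamma^a}{a!}=\prod_i\frac{\gamma_i^{a_i}}{a_i!}.
$$
Thus $\|L_{f,r}\|_2\le|\mathbb EX|$, where $X=(\gamma^a/a!)_{|a|=r}$ and $|\cdot|$ is the Euclidean norm. Let $Z=\prod_i\cosh(8\gamma_i)$. Since $(2l)!\le4^l(l!)^2$ for every $l$,
$$
\sum_{|a|=d}(\gamma^a/a!)^2\le16^{-d}Z\qquad(d\ge0). \tag{9}
$$

To bound the moments of $Z$, replace the $V_i$ by a Poisson process of rate $\lambda=(k-r)/k\ge1/2$. Let $\xi(x)$ be an independent fair sign on each gap. For fixed $\tau$, put
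$$
\phi(x)=\mathbb E\,e^{\tau\int_0^x\xi f},\qquad\psi(x)=\mathbb E\,\xi(x)e^{\tau\int_0^x\xi f}.
$$
Then $\phi'=\tau f\psi$ and $\psi'=\tau f\phi-\lambda\psi$, so $(\phi^2+\psi^2)'\le2\tau^2f^2\phi^2/\lambda$. It follows that
$$
\mathbb E\prod_i\cosh(\tau\gamma_i)=\phi(k)\le e^{2\tau^2\|f\|^2}.
$$
The Poisson process has exactly $k-r$ points with probability at least $1/(3\sqrt k)$. Also $(\cosh z)^\nu\le\cosh(\nu z)$ for $\nu\ge1$. For the original points, therefore,
$$
\mathbb EZ^\nu\le3\sqrt k\,e^{128\nu^2\|f\|^2}.
$$
Take $\nu=1000(2A+7)$, and take $\delta$ so small that the right side is at most $k$.

Let $G_0$ be the event that each unit interval $[t,t+1)$ contains at most $\Lambda$ of the points, and that no $\lfloor\Lambda/2\rfloor$ consecutive unit intervals in $[0,k]$ are all empty. Its complement has probability at most $2ke^{-\Lambda/C_0}$. Let $G=G_0\cap\{Z\le k^{0.001}\}$. By (9) and the Cauchy–Schwarz inequality,
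$$
|\mathbb EX\mathbf 1_{G^c}|\le4^{-r}\{\mathbb EZ\cdot\Pr(G^c)\}^{1/2}\le4^{-r}k^{-A-2}. \tag{10}
$$

Let primes denote an independent copy of the points. Remove two factors from each monomial in $\langle X,X'\rangle$, and apply (9) with $d=r-2$. This gives
$$
|\mathbb EX\mathbf 1_G|^2=\mathbb E\langle X,X'\rangle\mathbf 1_{G\cap G'}\le16^{2-r}k^{0.001}\,\Sigma,\qquad\Sigma=\mathbb E\Bigl(\sum_i|\gamma_i\gamma_i'|\Bigr)^2\mathbf 1_{G_0\cap G_0'}. \tag{11}
$$

*Step 4: the overlap of two copies.* Condition on the numbers of points in the unit intervals. These determine $G_0$ and the integers $t(i)=\lfloor V_i\rfloor$. On $G_0$, the conditional density of $(V_i,V_{i+1})$ is at most $\Lambda^2$, and it is supported in $[t(i),t(i)+\Lambda-1]^2$. By (7), the conditional mean of $\gamma_i^2$ is $\lesssim b_{t(i)}^2$. This also holds for the two boundary gaps, because $f$ vanishes on $[-1,0]$ and $[k,k+1]$.

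On $G_0$ one also has $\sum_ib_{t(i)}^2\lesssim\sum_tb_t^2$. Minkowski's inequality, the Cauchy–Schwarz inequality and independence now give
$$
\Sigma\lesssim\mathbb E\Bigl(\sum_ib_{t(i)}b_{t'(i)}\Bigr)^2\mathbf 1_{G_0\cap G_0'}\lesssim\Bigl(\sum_tb_t^2\Bigr)\sum_i\bigl(\mathbb Eb_{t(i)}\bigr)^2 .
$$

For $i\ge1$, the density of $V_i$ at $x$ is at most $\Pr\{\operatorname{Bin}(k-r-1,x/k)=i-1\}$. This is at most $C_0k^{-3/8}$ when $\lfloor x\rfloor\in\mathcal T$. Hence $\Pr\{t(i)\in\mathcal T\}\le C_0\kappa k^{-1/8}$.

For each $t$, the expected number of $i$ with $t(i)=t$ is at most $2$. Apply the Cauchy–Schwarz inequality separately on $\{t(i)\in\mathcal T\}$ and on its complement, and then use (8). The result is
$$
\Sigma\lesssim\mathcal E_1\bigl(\mathcal E_2+\mathcal E_3+\kappa k^{-1/8}\mathcal E_1\bigr)\le\kappa\bigl\{k^{-1/16}\mathcal E_1+k^{1/16}(\mathcal E_2+\mathcal E_3)\bigr\}^2 .
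$$
Together with (10) and (11), this proves (6). ∎

## C Proof of the lower bound

**Proof of Theorem 2.** Work on $[0,1]$, with its $L^2$ norm $\|\cdot\|_2$. Let $N$ be the number of observations per class and let $\mathcal X$ denote the training set. The signal functions will be drawn independently at random. Given $\mathcal X$, a test input of class $y$ then has density $\prod_j\{1+y\,\mathbb E(h_j\mid\mathcal X)\}$. If both class laws are within expected total variation $\eta$ of the uniform law, every classifier has average error at least $1/2-\eta$. Let $\lambda$ be a large constant depending on $\epsilon$.

*The term $n$.* Let $h_j(u)=\xi_ja\operatorname{sign}(u-1/2)$, with independent fair signs $\xi_j$ and $a^2=\lambda/\sqrt{np}$. These functions are monotone, and all variables are weak. The voting score on all variables with $M=1$ and $D=2$ is invariant, and $\mathcal B(h_j)\ge ka^2/C_0$. Lemma 7 gives $\operatorname{Err}_n^*\le C_0(1+\lambda)/\lambda^2\le\epsilon$.

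By Pinsker's inequality,
$$
\mathbb E\{\mathbb E(\xi_j\mid\mathcal X)\}^2\le2I(\xi_j;\mathcal X)\le C_0Na^2 .
$$
The expected divergence of either test law from the uniform law is thus at most $C_0pNa^4=C_0\lambda^2N/n$. This proves the theorem when $\kappa\min\{s\log n,n\}\le4n$.

*The second term.* In the remaining case $\kappa\ge5$. For a small constant $c_1$, the number $s'=\min\{s,\lfloor c_1n/\log n\rfloor\}$ is at least $n^{0.9}$. Only the first $s'$ variables will have nonzero signal.

A *dipole* of half-width $w$ centred at $u$ is the function $\mathbf 1_{(u,u+w)}-\mathbf 1_{(u-w,u)}$. Divide $[1/2,1]$ into $\kappa'=\kappa-4$ equal intervals, and let $J=\lfloor\frac1{10}\log_4n\rfloor$. At each midpoint place dipoles of half-widths $4^{-i}/(4\kappa')$, $0\le i<J$, normalized to unit norm. Call them $\varphi_1,\dots,\varphi_D$, where $D=\kappa'J$. Their inner products are $2^{-|i-i'|}$ at a common centre and zero otherwise, so their Gram matrix has norm at most $3$. Put
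$$
f_j=a\sum_{l=1}^D\xi_{jl}\varphi_l,\qquad a^2=\frac{\lambda}{\rho s'D},
$$
where the $\xi_{jl}$ are independent Bernoulli variables with a small constant mean $\rho$. Then $\sup|f_j|=o(1)$.

In $[0.1,0.4]$ choose three disjoint sets of $\lceil n^{1/3}\rceil$ points, with all points at least $n^{-1/3}/20$ apart. Encode $j$ by one point from each set. Let $h_j$ be $f_j$ plus three *markers*, which are dipoles of height one and half-width $C_2(\log n)/n$ centred at these points. The function $h_j$ is nonincreasing on each of the $\kappa$ intervals cut out by its $\kappa-1$ centres. Hence the distribution belongs to $\mathcal P(\kappa,s)$.

Consider the oracle first. It reserves one observation per class and draws a mixture sample of size $n-1$ from the rest. Choose $C_3$ and then $C_2$ large in terms of $A$. With probability $1-o(1)$, the following hold for all variables:

- each half of each marker contains at least $\lceil C_3\log n\rceil$ points, which necessarily have equal labels;
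- no $\lceil C_3\log n\rceil$ consecutive points outside the markers have equal labels, since $|h_j|\le1/2$ there;
- the empirical distribution function $\hat u_j$ is within $n^{-0.4}$ of the identity.

The ranks of the long runs then identify every relevant variable, so $\sum_jf_j(\hat u_j(x_j))$ can be computed invariantly. Each $\varphi_l$ has three jumps and $\varphi_l^2\le C_0n^{0.12}$. Therefore $\|\varphi_l\circ\hat u_j-\varphi_l\|_2\le C_0n^{-0.14}$, and
$$
\|f_j\circ\hat u_j-f_j\|_2\le C_0\sqrt D\,n^{-0.14}\|f_j\|_2=o(1)\|f_j\|_2.
$$

Let $S=\sum_j\|f_j\|_2^2$. Given the mixture sample, the class means of the score differ by $(2+o(1))S$, and its variances are at most $3S$. The oracle compares the test score with the average score of the two reserved observations. By Chebyshev's inequality its error is at most $C_0/S+o(1)$. With prior probability $1-o(1)$, $S\ge a^2\sum\xi_{jl}\ge\lambda/2$, and then $\operatorname{Err}_n^*\le\epsilon$.

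Now consider any classifier. Removing the markers changes each test law by at most $6s'C_2(\log n)/n$ in total variation. This is at most $\epsilon/4$ for small $c_1$. Conditioning on the other Bernoulli variables shows that $I(\xi_{jl};\mathcal X)\le C_0Na^2$. By Pinsker's inequality,
$$
\mathbb E\{\mathbb E(\xi_{jl}\mid\mathcal X)\}^2\le\rho^2+C_0Na^2.
$$
Without the markers, the expected divergence from the uniform law is therefore at most
$$
\sum_j\mathbb E\|\mathbb E(f_j\mid\mathcal X)\|_2^2\le3\lambda\rho+\frac{C_0\lambda^2N}{\rho^2s'D}.
$$
Choose $\rho$ small. If $N\le cs'D$, the average error is then at least $1/2-\epsilon/2$. So some realization with $S\ge\lambda/2$ has error at least $1/2-\epsilon$. Since $s'D\ge c\kappa\min\{s\log n,n\}$, the proof is complete. ∎

## D Relationship to the minimax error

**Proof of Proposition 3.** An invariant rule has the same error at every $P'\sim P$, which gives one inequality. The other uses Ramsey's theorem to reduce a rule to comparisons, an idea found in Moran et al. (1985).

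Fix $n$, $p$ and $T$, and let $M\to\infty$. Given sets $K_1,\dots,K_p$ of $M$ positive integers each, transform $U_j$ by mapping the $i$-th of $M$ equal subintervals of $[0,1]$ affinely onto the unit interval that starts at the $i$-th smallest element of $K_j$. This leaves the signal functions unchanged.

Replacing each $h_j$ by its averages over the $M$ subintervals changes the law of the $2n+1$ observations by $o(1)$ in total variation. With probability $1-o(1)$, no two observations share a subinterval in any variable. The data then consist of the orderings $\pi$, the sets $B_j\subset K_j$ of integer parts, and independent uniform fractional parts. Let $t(\pi,B_1,\dots,B_p)$ be the probability that $T$ predicts $+1$, averaged over the fractional parts.

Colour $(B_1,\dots,B_p)$ by the table $\pi\mapsto t(\pi,B_1,\dots,B_p)$, rounded to multiples of $1/M$. There are finitely many colours. The product Ramsey theorem (Graham et al., 1990) provides $M$-element sets $K_j$ such that all tuples of $(2n+1)$-element subsets $B_j\subset K_j$ have the same colour.

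With these sets, the error of $T$ is within $o(1)$ of that of one rule depending only on $\pi$, simultaneously for all $p!$ orders of the signal functions. The average error of that rule over the orders is the error of its symmetrization, which is at least $\operatorname{Err}_n^*(P)$. ∎
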